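\documentclass[11pt, letterpaper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[title]{appendix}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\floatname{algorithm}{Procedure}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{model}{Model}
\newtheorem{assumption}{Assumption}

\newcommand{\Sigmab}{\boldsymbol{\Sigma}}
\newcommand{\Omegab}{\boldsymbol{\Omega}}
\newcommand{\Thetab}{\boldsymbol{\Theta}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\Ab}{\boldsymbol{A}}
\newcommand{\Hb}{\boldsymbol{H}}
\newcommand{\Ib}{\boldsymbol{I}}
\newcommand{\Lb}{\boldsymbol{L}}
\newcommand{\Vb}{\boldsymbol{V}}
\newcommand{\Xb}{\boldsymbol{X}}
\newcommand{\Yb}{\boldsymbol{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
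\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\title{Learning almost all of a graphical model\\ with more latent batches than variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for estimating a network from confounded data usually assume that the confounding has low rank. We show that this assumption can be dropped if a few nodes may be misestimated. Suppose that $p$ variables are observed in $K$ unlabeled batches, each with its own means and its own edge weights on a common graph. The degree is bounded and the edge strengths are bounded below. For every integer $t\ge1$, a sequence of lasso regressions recovers all but $O(tK^{1/t})$ neighborhoods from $e^{O(t)}K^2\ln(pK)$ samples, in polynomial time for fixed $t$. This holds for Gaussian and Gaussian copula models with bounded second moments and nondegenerate conditional variances, for Ising models of bounded width, and for all Markov random fields on a fixed alphabet. No separation, incoherence or correlation decay is assumed, and $K$ may be any power of $p$. On a fixed alphabet, an arbitrary confounder whose mutual information with one observation is at most $I_0$ costs $O(1+I_0)$ nodes, in time $p^{O(1+I_0)}$, and this number of nodes is optimal. We also prove that statistical query algorithms need complexity $p^{\Omega(t)}$ to lose fewer than order $K^{1/t}$ nodes when $K^{1/t}\le(p/2)^{1/8}$, up to a factor $t\ln p$ in the Gaussian case.
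\end{abstract}

\section{Introduction}\label{sec:intro}

Networks of genes, brain regions and stocks are often estimated with graphical models, in which a missing edge means conditional independence. The data rarely come from one homogeneous source. Samples differ in laboratory, cell state or market regime, and these conditions are often unrecorded. They create dependence between variables that do not interact.

The standard corrections start from the decomposition
\begin{equation}\label{eqn:lowrank}
\Sigmab_{obs}=\Omegab^{-1}+\Lb,
\end{equation}
where the sparse matrix $\Omegab$ encodes the graph and $\Lb$ has low rank. One can remove principal components before fitting a Gaussian graphical model (PCA+GGM) \cite{parsana}, or fit a latent variable Gaussian graphical model (LVGGM) \cite{cpw}. Wang, Franks and Oh \cite{wfo} combine the two (PCA+LVGGM), so that a user need not know in advance whether the confounding comes from batch effects or from unobserved nodes. They leave non-Gaussian models, including the Ising model, as an open direction.

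Their aim suggests a more basic question: how little must be assumed about a confounder in order to remove it? Model \eqref{eqn:lowrank} assumes a good deal. Batches may change variances, edge weights and measurement scales as well as means. Moreover, $\log_2p$ interacting binary conditions already produce $p$ batches. At that point the covariance matrix can fail to distinguish graphs that differ at every node (Section~\ref{sec:compare}).

We show that it is enough for the confounder to carry little information. A label with $K$ values carries at most $\ln K$ nats, even when its effect has full rank. In summary, treating the degree, edge strength and scale bounds of Section~\ref{sec:models} as constants,
\begin{itemize}
\item we give a procedure that recovers all but $O(tK^{1/t})$ neighborhoods, in polynomial time for each fixed $t$, in Gaussian, Gaussian copula, Ising and general finite-alphabet models (Theorems~\ref{thm:general} and~\ref{thm:graph}). For any fixed $a,b>0$, it handles $p^a$ batches with at most $p^b$ wrong neighborhoods in polynomial time, once $p$ is large. Taking $t\asymp\ln K$ reduces the loss to $O(\ln K)$ nodes in quasi-polynomial time;
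\item we prove corresponding lower bounds. In Ising models, order $\min\{\ln K,p\}$ nodes must be lost at any sample size. In Gaussian and Ising models with $K\ge p$, order $\sqrt K$ samples are necessary (Theorem~\ref{thm:stat}). For $b<\min\{a,1/8\}$, statistical query algorithms need complexity $p^{\Omega(a/b)}$, while our procedure takes time $p^{O(a/b)}$ in these two models (Theorem~\ref{thm:sq}).
\end{itemize}

Section~\ref{sec:setup} defines the models, reviews earlier work and describes the procedure. Section~\ref{sec:theory} states the results and compares them with the low-rank approach. Complete proofs are in Appendix~\ref{app:proofs}.

We use the following notation. Let $[p]=\{1,\dots,p\}$, with $p\ge2$. For a matrix $\Ab$, let $\|\Ab\|_\infty=\max_{i,j}|A_{ij}|$ and $\|\Ab\|_{L_1}=\max_j\sum_i|A_{ij}|$. The vectors $\Yb_{-k}$ and $\Yb_{-kj}$ omit the indicated coordinates. A function of one observation is identified with the vector of its $n$ sample values. Products, powers and absolute values of such vectors are entrywise, and $\ip{u}{v}=n^{-1}\sum_iu_iv_i$. We write $[x]_\Lambda$ for $x$ clipped to $[-\Lambda,\Lambda]$. Information is measured in nats.

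\section{Problem setup and review}\label{sec:setup}

\subsection{Graphical models given a latent confounder}\label{sec:models}

Let $(\Yb^{(i)},Z^{(i)})$, $i\in[n]$, be independent copies of $(\Yb,Z)$. Only $\Yb=(Y_1,\dots,Y_p)$ is observed. Conditionally on $Z$, it follows a graphical model on a graph $G$ with neighborhoods $\cN(k)$. The error of an estimate $\hat\cN$ is
\[
\err(\hat\cN)=\#\{k:\hat\cN(k)\ne\cN(k)\}.
\]
We consider three models. The distribution of $Z$ is unknown in each, and $d,M,s\ge1$ and $\alpha\in(0,1]$ are parameters.

\begin{model}[Gaussian and Gaussian copula]\label{mod:gauss}
Here $Z=(B,\Hb)$ consists of a batch label $B\in[K_0]$ and factors $\Hb\in\R^r$, where $r\ge0$. Put $K=K_0(r+1)$. Given $Z$,
\[
\Xb\sim N(\boldsymbol 0,\Omegab_B^{-1}),\qquad \Vb=\Xb+\mub_B+\Ab\Hb,\qquad Y_j=f_{Bj}(V_j),
\]
where the unknown $f_{bj}$ are strictly increasing and $f_{bj}(0)=0$. The graph $G$ has degree at most $d$ and contains the off-diagonal support of every $\Omegab_b$. All diagonal entries of $\Omegab_b$ and $\Omegab_b^{-1}$ are at most $M$. Further, $\E\mu_{Bj}^2\le M$ for all $j$, $\|\Ab\|_\infty\le1$ and $\E\|\Hb\|_1^2\le M$. Every edge satisfies $\E|(\Omegab_B)_{kj}|\ge\alpha$.
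\end{model}

The Gaussian case is $f_{bj}(v)=v$. With one batch and Gaussian $\Hb$, it is the additive model of \cite{wfo}. A batch effect added after an increasing bijection is also allowed, since the resulting shift of the zero can be absorbed into $\mub_b$. We place no bound on the spectral norm of $\Omegab_b^{-1}$ or of the covariance of the confounder.

\begin{model}[Ising]\label{mod:ising}
Here $\Yb\in\{\pm1\}^p$, $Z\in\R^K$ and $\|Z\|_1\le s$. With $\Thetab(Z)=\sum_bZ_b\Thetab_b$,
\[
P(\Yb=x\mid Z)\propto\exp\Big(\sum_{k<j}\Theta_{kj}(Z)x_kx_j+\sum_k\Theta_{kk}(Z)x_k\Big).
\]
The $\Thetab_b$ are symmetric, $\|\Thetab_b\|_{L_1}\le1$, and their off-diagonal supports lie in $G$. Every edge satisfies $\E|\Theta_{kj}(Z)|\ge\alpha$.
\end{model}

Taking $Z$ to be $s$ times a random coordinate vector gives a mixture of $K$ Ising models of width at most $s$. Low temperatures are included.

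\begin{model}[Finite alphabet]\label{mod:mrf}
Here $\Yb\in[q]^p$ and $G$ has degree at most $d$. The law of $Y_k$ given $(\Yb_{-k},Z)$ depends only on $(\Yb_{\cN(k)},Z)$. Every edge satisfies $I(Y_k;Y_j\mid\Yb_{-kj},Z)\ge\alpha$. We assume one of the following:
\begin{itemize}
\item[(a)] $Z$ takes at most $K$ values;
\item[(b)] $Z$ is arbitrary and $I(\Yb;Z)\le I_0$. We then put $K=\lfloor e^{C_0I_0}\rfloor$, where $C_0=40(d+1)(q/\alpha)^4\ln q$.
\end{itemize}
\end{model}

\subsection{Low-rank corrections}

Without confounding, neighborhoods can be estimated by regressing each variable on the others \cite{mb,rwl,km}. With low-rank confounding, LVGGM recovers the whole graph under incoherence and irrepresentability conditions \cite{cpw}; see \cite{peng} for a recent robust version. Spectral corrections are studied in \cite{parsana,rsvp,wfo}. The sparse plus low-rank approach has been extended to transelliptical data \cite{frot} and to Ising models with conditionally Gaussian latent variables \cite{ng}. All of these require the latent dimension to be smaller than $p$. Geng et al.\ \cite{geng} let a confounder change the precision matrix, but they observe the confounder.

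\subsection{Mixture models}\label{sec:mixtures}

Anandkumar et al.\ \cite{ahhk} recover the union graph of a discrete mixture exactly, by testing the ranks of probability tables. Their theorem requires an alphabet larger than $K$, possibly obtained by grouping nodes, and a rank condition at every edge.

Another approach is to estimate the batches first. Methods based on moments of order $O(t)$ locate the means of Gaussian mixture components of bounded covariance to within $K^{O(1/t)}$ for fixed $t$, and they cluster the sample when the means are that far apart \cite{hl,kss,dks18}. The exponent $1/t$ is familiar from this work, which suggests another route to our bound for pure mean shifts of a well-conditioned Gaussian. These methods rely on each component being concentrated around its mean in every direction. In our models, batches may have equal means and different edge weights, and a single batch may have variance of order $p$ in some direction.

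\subsection{Sequential residual regression}

Our procedure never estimates the batches. It visits the nodes in random order and regresses each one on earlier variables, multiplied by products of earlier residuals. Residuals have been used as proxies for latent variables before, for example in \cite{hayete}. The procedure has three ingredients, chosen for each model in Section~\ref{sec:graph}.
\begin{itemize}
\item A \emph{response} $y_k\in[-1,1]$ for each node, which is a fixed function of $Y_k$.
\item A nondecreasing $1$-Lipschitz \emph{link} $\sigma:\R\to[-1,1]$ such that $\Psi(u)=\int_0^u\sigma\ge|u|-1$. Examples are $\tanh u$, $[u]_1$ and $2\Phi(u)-1$, where $\Phi$ is the normal distribution function. The loss $\ell(y,u)=\Psi(u)-yu$ is convex and $2$-Lipschitz in $u$, and is at least $-1$. Put $\cL_k(T)=\ip{1}{\ell(y_k,T)}$ for $T\in\R^n$.
\item A finite family $\cF$ of \emph{features}, including the constant $1$. Each $\phi\in\cF$ is a vector in $[-1,1]^n$ computed from the data columns in a fixed set $\supp\phi\subseteq[p]$ of size at most $w$, where $w\ge1$.
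\end{itemize}

Given an order $\pi$ of the nodes, let $\cF_k$ contain the features whose support lies strictly before $k$. Once the residuals $R_l$ of the earlier nodes are known, define
\begin{equation}\label{eqn:dict}
\begin{aligned}
\cS_k&=\{1\}\cup\{R_l\phi:\ l\text{ before }k,\ \phi\in\cF_l\},\\
\cD_k&=\{\phi\,\psi_1\cdots\psi_{2t-1}:\ \phi\in\cF_k,\ \psi_1,\dots,\psi_{2t-1}\in\cS_k\}.
\end{aligned}
\end{equation}
The dictionary $\cD_k$ has at most $(p|\cF|)^{2t}$ members, all in $[-1,1]^n$. Node $k$ is fitted by the convex program
\begin{equation}\label{eqn:lasso}
\min_\beta\ \cL_k\Big(\sum_{D\in\cD_k}\beta_DD\Big)+\tau\|\beta\|_1 .
\end{equation}
Procedure~\ref{proc:srr} declares $j$ a neighbor of $k$ if every fit that does not see column $j$ is noticeably worse than the best fit.

\begin{algorithm}[ht]
\caption{Sequential residual regression (SRR)}\label{proc:srr}
\begin{algorithmic}[1]
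\Statex {\bf Input}: Responses, link and features; integers $t,J$; numbers $\tau,\eps$
\Statex {\bf Output}: Neighborhood estimates $\hat\cN(k)$
\State Draw $J$ independent uniformly random orders of $[p]$.
\State For each order $\pi$ and each node $k$ in turn, solve \eqref{eqn:lasso} to within $\tau^4/8$ of the minimum with a deterministic algorithm. Record the objective value $Q_k^\pi$, the fit $\hat T_k=\sum_D\hat\beta_DD$ and the residual $R_k=(y_k-\sigma(\hat T_k))/2$.
\State Put $Q_{kk}=\min_\pi Q_k^\pi$. For $j\neq k$, put $Q_{kj}=\min\{Q_k^\pi: j\text{ is after }k\text{ in }\pi\}$, with $\min\emptyset=\infty$.
\State Put $\hat\Delta_{kj}=Q_{kj}-Q_{kk}$ and $\hat\cN(k)=\{j\ne k:\hat\Delta_{kj}>10\eps\}$.
\end{algorithmic}
\end{algorithm}

With proximal gradient descent in step 2, the running time is polynomial in $n$, $J$, $1/\tau$ and $(p|\cF|)^t$.

\section{Theoretical analysis and model comparisons}\label{sec:theory}

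We first prove a guarantee for SRR that does not refer to a particular model. We then apply it to Models~\ref{mod:gauss}--\ref{mod:mrf} and examine how far it can be improved.

\subsection{Analysis of SRR}

Consider an oracle that observes $Z$. Its predictions of $y_k$, with and without $Y_j$, are
\[
\bar y_{kk}=\E(y_k\mid\Yb_{-k},Z),\qquad \bar y_{kj}=\E(y_k\mid\Yb_{-kj},Z).
\]
Its risks are $h_{kj}=\E\,\eta(\bar y_{kj})$, where $\eta(x)=\inf_u\{\Psi(u)-xu\}\in[-1,0]$ for $|x|\le1$. The target of $\hat\Delta_{kj}$ is $\Delta_{kj}=h_{kj}-h_{kk}$. For spins with the link $\tanh$, it equals $I(Y_k;Y_j\mid\Yb_{-kj},Z)$. In general $-\eta$ is the conjugate of a convex function with $1$-Lipschitz derivative, so $\eta(x)+x^2/2$ is concave. Jensen's inequality then gives
\begin{equation}\label{eqn:strength}
\Delta_{kj}\ge\tfrac12\,\E(\bar y_{kk}-\bar y_{kj})^2=\tfrac12\,\E\Var(\bar y_{kk}\mid\Yb_{-kj},Z).
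\end{equation}

\begin{assumption}\label{ass:main}
There are functions $T_k=T_k(\Yb,Z)$, $k\in[p]$, with $\E\,\ell(y_k,T_k)\le h_{kk}+\eps$, whose sample values can almost surely be written as
\begin{equation}\label{eqn:rep}
T_k=\sum_{b=1}^Kz_b\sum_{\phi\in\cF}a_{kb\phi}\,\phi,\qquad \sum_\phi|a_{kb\phi}|\le1,\qquad \sum_b|z_b|\le s\ \text{ entrywise}.
\end{equation}
Here $a_{kb\phi}=0$ if $k\in\supp\phi$. The numbers $a_{kb\phi}$ and the vectors $z_b\in\R^n$ may depend on the whole sample, but $z_b$ does not depend on $k$.
\end{assumption}

Thus the oracle is nearly matched by a combination of $K$ unknown prediction rules, with weights that vary between observations. The weight that node $k$ places on node $j$ is
\[
\omega_{kj}=\sum_b\ip{1}{|z_b|}\sum_{\phi:\,j\in\supp\phi}|a_{kb\phi}| .
\]
Note that $\omega_{kk}=0$ and $\sum_j\omega_{kj}\le ws$.

\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{ass:main} holds with $s\ge1$ and $0<\eps\le1$. Run SRR with an integer $t\ge1$,
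\[
J\ge\frac{128w^2s^2}{\eps^2}\ln(2p^3),\qquad \tau=\sqrt{\frac{2\ln\big(8Jp^3(p|\cF|)^{2t}\big)}{n}},
\]
and suppose that $n$ is large enough that $K\tau\le(\eps/(2s))^{2t}$. Then, with probability at least $1-1/p$, there is a set $\cE\subseteq[p]$ with
\[
|\cE|\le128\,w^2(s/\eps)^4\;tK^{1/t}
\]
such that for all $k\notin\cE$ and all $j\ne k$,
\[
\Delta_{kj}-8\eps\le\hat\Delta_{kj}\le2\omega_{kj}+8\eps .
\]
In particular, for $k\notin\cE$, the set $\hat\cN(k)$ contains every $j$ with $\Delta_{kj}\ge20\eps$ and no $j$ with $\omega_{kj}\le\eps$.
\end{theorem}

\begin{proof}[\textbf{\upshape Proof:}]
The lasso makes each residual almost orthogonal to polynomials of degree $2t-1$ in earlier residuals. Sums of residuals across \emph{nodes} therefore satisfy the same bound on their $2t$-th moment as a martingale. It follows that, on any $m$ nodes, the best of $K$ fixed rules gains only about $K^{1/(2t)}\sqrt{tm}$ over the fits, even when it is chosen separately for each observation. This is less than $\eps m$ once $m$ is a large multiple of $tK^{1/t}$. Appendix~\ref{app:proofs} gives the complete argument.
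\end{proof}

The quantity $K^{1/(2t)}\sqrt{tm}$ is the regret bound for polynomial potentials in prediction with expert advice \cite{cbl}. There the experts are known. Here they are unknown, and the regression enforces the required orthogonality for all possible experts at once. Enforcing orthogonality of residuals to a class of tests is the idea behind multiaccuracy \cite{hkrr}.

\subsection{Graph recovery}\label{sec:graph}

We choose the ingredients as follows.
\begin{itemize}
\item \textit{Model~\ref{mod:gauss}:} $y_k=\operatorname{sign}(Y_k)$ and $\sigma=2\Phi-1$. The features are $1$ and the rank indicators $\mathbf 1\{Y_j\ge Y_j^{(i)}\}$, $j\in[p]$, $i\in[n]$. In the Gaussian case, the indicators can be replaced by the $p$ features $[Y_j]_\Lambda/\Lambda$, for a constant $\Lambda$.
\item \textit{Model~\ref{mod:ising}:} $y_k=Y_k$ and $\sigma=\tanh$. The features are $1,Y_1,\dots,Y_p$.
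\item \textit{Model~\ref{mod:mrf}:} $\sigma(u)=[u]_1$. The features are the indicators of configurations on at most $d$ nodes. We run SRR once for each $c\in[q]$, with $y_k=\mathbf 1\{Y_k=c\}$, and take the union of the $q$ estimates of each neighborhood.
\end{itemize}

\begin{theorem}\label{thm:graph}
In each of Models~\ref{mod:gauss}--\ref{mod:mrf} there are constants $\eps$ and $C$, depending only on $(d,M,\alpha)$, $(s,\alpha)$ and $(q,d,\alpha)$ respectively, with the following property. For every integer $t\ge1$ and every $n\ge C^tK^2\ln(pK)$, SRR tuned as in Theorem~\ref{thm:general}, with the smallest allowed $J$, satisfies
\[
\err(\hat\cN)\le C\,tK^{1/t}
\]
with probability at least $1-C/p$. The running time is polynomial in $n$ and $p^t$ for Gaussian and Ising models, in $(np)^t$ for copula models, and in $n$ and $(pq)^{dt}$ for Model~\ref{mod:mrf}.
\end{theorem}

\begin{proof}[\textbf{\upshape Proof:}]
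In Appendix~\ref{app:proofs} we verify Assumption~\ref{ass:main} with $\omega_{kj}=0$ on non-edges, and we bound $\Delta_{kj}$ from below on edges.
\end{proof}

The error bound does not depend on $p$. For $K\ge2$, the choice $t=\lceil\ln K\rceil$ gives $O(\ln K)$ errors from $K^{O(1)}\ln p$ samples. In Model~\ref{mod:mrf}(b), the choice $t=1+\lfloor I_0\rfloor$ gives $O(1+I_0)$ errors from $e^{O(1+I_0)}\ln p$ samples, in time $p^{O(1+I_0)}$. In that model the confounder may be continuous or infinite-dimensional, and it may act on the potentials in any way.

\subsection{Lower bounds}

Let $p=2N$. By the \emph{Gaussian class} we mean Model~\ref{mod:gauss} with $d=1$, $M=2$, $\alpha=1/6$, $r=0$, identity transformations, and $K$ batches that shift only the mean. By the \emph{Ising class} we mean Model~\ref{mod:ising} with $s=1$, $\alpha=1/4$, degree at most one, and $K$ batches that change only the external fields. Both theorems below hold for each class separately.

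\begin{theorem}\label{thm:stat}
Fix any estimator based on $n$ samples.
\begin{itemize}
\item[(a)] Let $L=2$ for the Ising class and $L=\lceil\log_2(3np)\rceil$ for the Gaussian class. For some model in the class, $\err(\hat\cN)\ge\min\{N,\lfloor\ln K/\ln L\rfloor\}$ with probability at least $1/3$.
\item[(b)] If $K\ge p$ and $n\le\sqrt K/2$, then for some model in the class, $\err(\hat\cN)\ge p/2$ with probability at least $1/3$.
\end{itemize}
\end{theorem}

The Ising class lies in Model~\ref{mod:mrf} with $q=2$, $d=1$ and a numerical constant $\alpha$, and it has $I(\Yb;Z)\le\ln K$. Part (a) therefore shows that the orders $\ln K$ and $I_0$ obtained above cannot be improved in Models~\ref{mod:ising} and~\ref{mod:mrf}.

Next we ask whether $O(\ln K)$ errors can be reached in polynomial time. A \emph{statistical query algorithm} \cite{kearns} with tolerance $\delta$ adaptively chooses functions $g$ with values in $[-1,1]$. For each one it receives an arbitrary number within $\delta$ of $\E g(\Yb)$. A sample of size $n$ corresponds roughly to $\delta=n^{-1/2}$.

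\begin{theorem}\label{thm:sq}
Let $t\ge1$ be an integer. Let $L=2$ for the Ising class and $L=\lceil(t+1)\log_2p\rceil$ for the Gaussian class. Suppose that a possibly randomized algorithm makes at most $n_q$ statistical queries of tolerance $\delta$, where $n_q/\delta^2\le N^{t/8}/66$. Then, for some model in the class and some valid answers to the queries,
\[
\err(\hat\cN)\ge\big\lfloor\min\{K^{1/t},N^{1/8}\}/L\big\rfloor
\]
with probability at least $1/3$.
\end{theorem}

\begin{proof}[\textbf{\upshape Proofs of Theorems~\ref{thm:stat} and~\ref{thm:sq}:}]
A hidden variable shared by two nodes can imitate an edge. We hide such imitations among many true edges and, for Theorem~\ref{thm:sq}, make their hidden variables $t$-wise independent. The details are in Appendix~\ref{app:proofs}.
\end{proof}

To compare the bounds, let $K=\lceil p^a\rceil$ and ask for at most $p^b$ errors, where $0<b<\min\{a,1/8\}$ and $p$ is large. Theorem~\ref{thm:graph} with $t=\lfloor a/b\rfloor+1$ achieves this in both classes in time $p^{O(a/b)}$. Theorem~\ref{thm:sq} with $t=\lceil a/b\rceil-1$ shows that $n_q/\delta^2\ge p^{\Omega(a/b)}$ is necessary. With $K=p$, for example, polynomially many samples determine all but $O(\ln p)$ neighborhoods, yet every statistical query algorithm of polynomial complexity loses a power of $p$.

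The closest earlier lower bound is that of Diakonikolas et al.\ \cite{dkpz}, who obtain a similar exponent for learning separated Gaussian mixtures with unknown bounded covariance. For graph estimation the hard instances must also have sparse precision matrices. Ours have degree one.

\subsection{Comparison with PCA+GGM and LVGGM}\label{sec:compare}

Split the nodes into $N$ pairs. Let $u_1,\dots,u_N$ be pairwise independent random signs, taken to be distinct nonempty parities of $\lceil\log_2(N+1)\rceil$ fair bits. Together they take at most $p$ values. Start from $N(\boldsymbol 0,\Ib_p)$ and add $u_a/2$ to both coordinates of pair $a$. The graph is empty, and the covariance matrix is block diagonal with blocks $\Ib_2+\boldsymbol 1\boldsymbol 1^{\rm T}/4$. The unconfounded Gaussian model with this covariance has a perfect matching as its graph.

Hence any function of the population covariance gets at least $p/2$ neighborhoods wrong in one of these two models. This applies to PCA+GGM, LVGGM and PCA+LVGGM at any fixed tuning. SRR loses $O(tp^{1/t})$ neighborhoods in both. On the other hand, when their rank and incoherence conditions hold, the low-rank methods can recover every edge at a much lower computational cost.

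\subsection{Tuning parameter selection}

SRR does not need the number of batches or a rank. The value of $K$ enters only the guarantee. The penalty $\tau$ has the usual lasso form. The constants $\eps$, $J/\ln p$ and $\Lambda$ are determined by the model parameters listed in Theorem~\ref{thm:graph}. The remaining parameter $t$ trades computation and sample size against the number of errors, and there is no gain in the order of the bound beyond $t\approx\ln K$.

\section{Conclusion}

For sparse graphs with edge strengths bounded below, low rank is not needed to remove a confounder from almost all of the graph. One procedure handles batch-specific means, edge weights and marginal transformations, for continuous and discrete data. Its running time and its number of errors obey a tradeoff that statistical query algorithms cannot improve, apart from constants in the exponent, in the polynomial range described above.

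Several questions remain. The procedure does not say which nodes are exceptional, and it estimates the graph but not the edge weights. The required sample size for fixed $t$ lies between orders $\sqrt K$ and $K^2\ln(pK)$ when $K\ge p$. Theorem~\ref{thm:sq} does not cover all polynomial-time algorithms. Finally, our constants are large and we have not tested SRR on data. A practical version would have to search the dictionary without listing it.

\begin{appendices}
\section{Proofs}\label{app:proofs}

\textbf{Proof outline:} Lemma~\ref{lem:kkt} records the optimality conditions of \eqref{eqn:lasso}. Lemmas~\ref{lem:moment} and~\ref{lem:poor} show that in each order few fits are much worse than the oracle. These three lemmas are deterministic. Lemma~\ref{lem:conc} shows that no fit is much better than the oracle. We work under the conditions of Theorem~\ref{thm:general}, which imply $\tau\le\eps/(2s)\le1/2$.

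\begin{lemma}\label{lem:kkt}
For every order $\pi$ and node $k$, we have $|\ip{R_k}{D}|\le\tau$ for all $D\in\cD_k$, and
\[
Q_k^\pi\le\cL_k(T)+2\ip{R_k}{T}+\tau\qquad\text{for all }T\in\R^n .
\]
\end{lemma}

\begin{proof}[\textbf{\upshape Proof:}]
Since $\sigma$ is nondecreasing and $1$-Lipschitz, every $v\in\R^n$ satisfies
\begin{equation}\label{eqn:smooth}
0\le\cL_k(\hat T_k+v)-\cL_k(\hat T_k)+2\ip{R_k}{v}\le\tfrac12\ip{v}{v}.
\end{equation}
Let $g=2\ip{R_k}{D}$. If $|g|>\tau$, adding $\operatorname{sign}(g)(|g|-\tau)$ to $\hat\beta_D$ lowers the objective by at least $(|g|-\tau)^2/2$. This decrease is at most $\tau^4/8$, so $|g|\le\tau+\tau^2/2\le2\tau$.

The objective is $0$ at $\beta=0$, and $\cL_k\ge-1$. Hence $\|\hat\beta\|_1\le2/\tau$ and $|\hat T_k|\le2/\tau$. Replace $\hat\beta$ by $(1-x)\hat\beta$ with $x=\tau^3/4$. By \eqref{eqn:smooth},
\[
-\tau^4/8\le x\big(2\ip{R_k}{\hat T_k}-\tau\|\hat\beta\|_1\big)+2x^2/\tau^2,
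\]
which gives $\tau\|\hat\beta\|_1\le2\ip{R_k}{\hat T_k}+\tau$. Combine this with the first inequality in \eqref{eqn:smooth} for $v=T-\hat T_k$.
\end{proof}

The next lemma adapts Hoeffding's convexity argument \cite{hoeffding} to sums whose increments are only approximately orthogonal to low-degree polynomials.

\begin{lemma}\label{lem:moment}
Fix an order and a set $S$ of $m$ nodes. For $k\in S$, let $U_k$ be a linear combination of members of $\cF_k$ whose coefficients have $\ell_1$-norm at most $1$. Then $W=\sum_{k\in S}R_kU_k$ satisfies
\[
\ip{1}{W^{2t}}\le(tm)^t+\tau m^{2t}.
\]
\end{lemma}

\begin{proof}[\textbf{\upshape Proof:}]
List $S$ as $k_1,\dots,k_m$ in the given order. Put $x_j=R_{k_j}U_{k_j}\in[-1,1]^n$ and $W_j=x_1+\dots+x_j$, with $W_0=0$. Then $W_{j-1}$ is a combination of members of $\cS_{k_j}$ with $\ell_1$-norm at most $j-1$. Since $1\in\cS_{k_j}$, for $0\le c\le2t-1$ the vector $U_{k_j}W_{j-1}^c$ is a combination of members of $\cD_{k_j}$ with $\ell_1$-norm at most $(j-1)^c$, where $0^0=1$. By Lemma~\ref{lem:kkt},
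\begin{equation}\label{eqn:orth}
\ip{x_j}{g(W_{j-1})}\le\tau\,g(j-1)
\end{equation}
for every polynomial $g$ of degree at most $2t-1$ with nonnegative coefficients.

Let $\xi_1,\dots,\xi_m$ be independent uniform signs, and define
\[
f_j(v)=\E(v+\xi_{j+1}+\dots+\xi_m)^{2t},\qquad g_j(v)=\tfrac12\big(f_j(v+1)-f_j(v-1)\big).
\]
The polynomial $f_j$ is convex and has nonnegative coefficients. Thus $g_j$ has nonnegative coefficients and degree $2t-1$. For $|x|\le1$, convexity gives
\[
f_j(v+x)\le\tfrac{1+x}2f_j(v+1)+\tfrac{1-x}2f_j(v-1)=f_{j-1}(v)+x\,g_j(v),
\]
with equality at $x=1$. Apply this entrywise with $v=W_{j-1}$ and $x=x_j$, sum over $j$, and use \eqref{eqn:orth}:
\[
\ip{1}{W^{2t}}\le f_0(0)+\tau\sum_{j=1}^mg_j(j-1).
\]
The equality case gives $g_j(j-1)=f_j(j)-f_{j-1}(j-1)$, so the sum telescopes and is at most $f_m(m)=m^{2t}$. Finally, comparison with Gaussian moments gives $f_0(0)\le(2t-1)!!\,m^t\le(tm)^t$.
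\end{proof}

For an order $\pi$, let $T_k^\pi$ be the right side of \eqref{eqn:rep} with the inner sum restricted to $\phi\in\cF_k$. Call $k$ \emph{poor} for $\pi$ if $\ip{R_k}{T_k^\pi}>\eps$.

\begin{lemma}\label{lem:poor}
In every order, at most $4s^2tK^{1/t}/\eps^2$ nodes are poor. If $k$ is not poor for $\pi$, then
\[
Q_k^\pi\le\cL_k(T_k)+3\eps+2\sum_{l\text{ after }k}\omega_{kl}.
\]
\end{lemma}

\begin{proof}[\textbf{\upshape Proof:}]
Let $S$ be the set of poor nodes and $m=|S|$. For $b\in[K]$ put $W_{(b)}=\sum_{k\in S}R_k\sum_{\phi\in\cF_k}a_{kb\phi}\phi$. By Jensen's inequality and Lemma~\ref{lem:moment},
\begin{align*}
\eps m\le\sum_b\ip{z_b}{W_{(b)}}
&\le s\,\ip{1}{\max_b|W_{(b)}|}
\le s\Big(\sum_b\ip{1}{W_{(b)}^{2t}}\Big)^{1/(2t)}\\
&\le sK^{1/(2t)}\sqrt{tm}+s(K\tau)^{1/(2t)}m .
\end{align*}
The last term is at most $\eps m/2$, which proves the first claim.

Every feature removed from $T_k$ to form $T_k^\pi$ involves a node after $k$. Hence $\ip{1}{|T_k-T_k^\pi|}\le\sum_{l\text{ after }k}\omega_{kl}$. The second claim follows from Lemma~\ref{lem:kkt} with $T=T_k^\pi$, because $\ell$ is $2$-Lipschitz and $\tau\le\eps$.
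\end{proof}

The lower bound on $Q_k^\pi$ uses the duality between $\ell_1$-penalized likelihood and maximum entropy \cite{dudik}.

\begin{lemma}\label{lem:conc}
With probability at least $1-1/(2p)$, we have $Q_{kj}\ge h_{kj}-\eps$ and $\cL_k(T_k)\le h_{kk}+2\eps$ for all $k,j\in[p]$.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof:}]
Fix $\pi$, $k$ and $j$, where $j=k$ or $j$ is after $k$. By induction along the order, $\cD_k$ is a function of the columns before $k$. Condition on all $Z^{(i)}$ and on all columns other than $k$ and $j$. Then $\cD_k$ is fixed, and the entries of $y_k$ are independent, lie in $[-1,1]$ and have means $\bar y_{kj}$. By Hoeffding's inequality, for each $D\in\cD_k$,
\[
P\big(|\ip{y_k-\bar y_{kj}}{D}|>\tau\big)\le2e^{-n\tau^2/2}.
\]
Suppose that none of these events occurs. Since $\ell(y,u)\ge\eta(\bar y)-(y-\bar y)u$,
\[
Q_k^\pi\ge\ip{1}{\eta(\bar y_{kj})}-\ip{y_k-\bar y_{kj}}{\hat T_k}+\tau\|\hat\beta\|_1\ge\ip{1}{\eta(\bar y_{kj})}.
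\]
The right side is an average of independent variables in $[-1,0]$ with mean $h_{kj}$. Likewise, $\cL_k(T_k)$ is an average of independent variables in $[-1,2s]$ with mean at most $h_{kk}+\eps$. Each average deviates by more than $\eps$ in the unfavorable direction with probability at most $e^{-2n\eps^2/(9s^2)}\le e^{-n\tau^2/2}$. The total failure probability is at most $4Jp^2(p|\cF|)^{2t}e^{-n\tau^2/2}=1/(2p)$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:general}:}]
Condition on the sample, which fixes the $\omega_{kl}$. Generate each order by sorting independent uniform labels $v_1,\dots,v_p\in[0,1]$ in decreasing order. Put $\rho=\eps/(2ws)$. For $k,j\in[p]$, possibly equal, call the order \emph{favorable} for $(k,j)$ if
\[
v_j\le v_k\le\rho\qquad\text{and}\qquad\sum_{l\notin\{k,j\}}\omega_{kl}\mathbf 1\{v_l\le\rho\}\le\eps .
\]
The first event has probability at least $\rho^2/2$. The second is independent of it and has probability at least $1/2$, because the sum has mean at most $\rho ws=\eps/2$. By Chernoff's bound, every pair has at least $J\rho^2/8$ favorable orders, except with probability $p^2e^{-J\rho^2/32}\le1/(2p)$. Assume that this holds, together with the conclusion of Lemma~\ref{lem:conc}.

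Let $\cE$ be the set of nodes that are poor in at least $J\rho^2/8$ orders. By Lemma~\ref{lem:poor} and double counting,
\[
|\cE|\le\frac{8}{\rho^2}\cdot\frac{4s^2tK^{1/t}}{\eps^2}=128\,w^2(s/\eps)^4\,tK^{1/t}.
\]
Take $k\notin\cE$ and any $j$. Some order is favorable for $(k,j)$ and does not make $k$ poor. That order enters the minimum defining $Q_{kj}$, and in it $\sum_{l\text{ after }k}\omega_{kl}\le\eps+\omega_{kj}$. Lemmas~\ref{lem:poor} and~\ref{lem:conc} give
\[
h_{kj}-\eps\le Q_{kj}\le h_{kk}+7\eps+2\omega_{kj}.
\]
For $j=k$ this reads $h_{kk}-\eps\le Q_{kk}\le h_{kk}+7\eps$. Subtracting proves the theorem.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:graph}:}]
In each model we find a constant $\kappa\in(0,1]$ with $\Delta_{kj}\ge\kappa$ on edges, and we put $\eps=\kappa/20$. We then verify Assumption~\ref{ass:main} with constant $s$ and $w$, and with $\omega_{kj}=0$ on non-edges. The logarithm in the definition of $\tau$ is $O(t\ln(np))$ in all cases. Hence $K\tau\le(\eps/(2s))^{2t}$ holds for $n\ge C^tK^2\ln(pK)$, and Theorem~\ref{thm:general} gives the result. We use the fact that $\E\,\ell(y_k,T^*)=h_{kk}$ whenever $T^*$ is an integrable function of $(\Yb_{-k},Z)$ with $\sigma(T^*)=\bar y_{kk}$.

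\textit{Model~\ref{mod:gauss}.} Given $Z$, the variables $Y_j$ and $V_j$ determine each other and have the same sign. Put $c_{kj}=(\Omegab_B)_{kj}/\sqrt{(\Omegab_B)_{kk}}$. Then $|c_{kj}|\le\sqrt M$, and at most $d+1$ of the $c_{kj}$ are nonzero for each $k$. The Gaussian regression formula gives $\bar y_{kk}=\sigma(T_k^*)$, where
\[
T_k^*=\sum_jc_{kj}(\mub_B+\Ab\Hb)_j-\sum_{j\ne k}c_{kj}V_j .
\]
We have $\E(\mub_B+\Ab\Hb)_j^2\le4M$ and $\E V_j^2\le5M$, so $\E|T_k^*|\le5(d+1)M$.

Let $\{k,j\}$ be an edge. Given $(\Yb_{-kj},Z)$, the variance of $V_j$ lies in $[1/M,M]$. Thus $T_k^*$ is conditionally $N(u,\gamma^2)$, where $|(\Omegab_B)_{kj}|/M\le\gamma\le M$ and $\E|u|\le5(d+1)M$. Since $|(\Omegab_B)_{kj}|\le M$, it is at least $\alpha/2$ with probability at least $\alpha/(2M)$. By Markov's inequality, with probability at least $\alpha/(4M)$ the pair $(u,\gamma)$ lies in the compact set
\[
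|u|\le20(d+1)M^2/\alpha,\qquad \alpha/(2M)\le\gamma\le M .
\]
On this set the variance of $\sigma$ under $N(u,\gamma^2)$ is continuous and positive. So \eqref{eqn:strength} gives $\Delta_{kj}\ge\kappa(d,M,\alpha)>0$.

Put $\Lambda=14(d+1)M^{3/2}/\eps$ and $\tilde\Hb=\Hb\,\mathbf 1\{\|\Hb\|_1\le\Lambda\}$, and define
\[
T_k=\Big(\sum_jc_{kj}[\mu_{Bj}]_\Lambda-\sum_{j\ne k}c_{kj}[V_j]_\Lambda\Big)+\sum_{l=1}^r\tilde H_l\sum_jc_{kj}A_{jl}.
\]
Since $|x|\mathbf 1\{|x|>\Lambda\}\le x^2/\Lambda$, we get $\E|T_k-T_k^*|\le(d+1)\sqrt M\cdot7M/\Lambda=\eps/2$. Therefore $\E\,\ell(y_k,T_k)\le h_{kk}+\eps$.

On the observations in batch $b$, $[V_j]_\Lambda$ is a nondecreasing function of $Y_j$ with values in $[-\Lambda,\Lambda]$. It therefore equals $-\Lambda$ plus a combination of rank indicators of column $j$, with nonnegative coefficients summing to at most $2\Lambda$. In the Gaussian case it is simply $\Lambda$ times a clipped feature. So on batch $b$ the bracket in $T_k$ is a combination of $1$ and features of neighbors of $k$, with $\ell_1$-norm at most $4(d+1)\sqrt M\Lambda$. This gives \eqref{eqn:rep} with the $K_0(r+1)$ vectors
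\[
z_b=4(d+1)\sqrt M\Lambda\,\mathbf 1\{B=b\},\qquad z_{(b,l)}=(d+1)\sqrt M\,\tilde H_l\,\mathbf 1\{B=b\},
\]
and with $s=5(d+1)\sqrt M\Lambda$ and $w=1$.

\textit{Model~\ref{mod:ising}.} Take $T_k=\Theta_{kk}(Z)+\sum_{j\ne k}\Theta_{kj}(Z)Y_j$ and $z_b=Z_b$. Then $\bar y_{kk}=\tanh T_k$, and Assumption~\ref{ass:main} holds with $w=1$. Each value of $Y_j$ has probability at least $e^{-2s}/2$ given $(\Yb_{-j},Z)$, hence also given $(\Yb_{-kj},Z)$. The product of the two probabilities is thus at least $e^{-2s}/4$. Flipping $Y_j$ changes $\tanh T_k$ by at least $2e^{-2s}|\Theta_{kj}(Z)|$. By \eqref{eqn:strength}, we may take $\kappa=e^{-6s}\alpha^2/2$.

\textit{Model~\ref{mod:mrf}.} For $x,x'\in[0,1]$, the Cauchy--Schwarz inequality and $\int_0^1(1+\ln u)^2du=1$ give $|x\ln x-x'\ln x'|\le|x-x'|^{1/2}$. Write the mutual information on an edge as a difference of conditional entropies, and mark run $c$ with a superscript. Then
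\[
\alpha\le\sum_{c\in[q]}\E|\bar y_{kk}^{(c)}-\bar y_{kj}^{(c)}|^{1/2}\le q\max_c\big(\E(\bar y_{kk}^{(c)}-\bar y_{kj}^{(c)})^2\big)^{1/4}.
\]
So $\Delta_{kj}\ge\kappa=(\alpha/q)^4/2$ in at least one run. This suffices, because we take the union of the $q$ estimates. The size of the exceptional set and the failure probability grow by at most a factor $q$.

Fix a run. In case (a), take $T_k=\bar y_{kk}$. For each value $b$ of $Z$, this is a combination of at most $q^d$ indicators of configurations on $\cN(k)$, with coefficients in $[0,1]$. Assumption~\ref{ass:main} holds with $z_b=q^d\mathbf 1\{Z=b\}$, $s=q^d$ and $w=d$.

In case (b), we use a greedy form of the conditioning argument of \cite{montanari,rt}. It is needed only in the analysis. Start with $S=\emptyset$. While some $k$ has $I(Y_k;Z\mid\Yb_{\cN(k)},\Yb_S)>\eps$, add $k$ and $\cN(k)$ to $S$. By the chain rule, each step increases $I(\Yb_S;Z)$ by more than $\eps$. The final set therefore has $|S|\le(d+1)I_0/\eps$, and $\Yb_S$ takes at most $q^{|S|}\le K$ values.

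Put $T_k=\E(y_k\mid\Yb_{\cN(k)},\Yb_S)$ and $T_k'=\E(y_k\mid\Yb_{\cN(k)},\Yb_S,Z)$. On $[0,1]$ we have $\Psi(u)=u^2/2$ and $\eta(u)=-u^2/2$. The Markov property gives $\bar y_{kk}=\E(T_k'\mid\Yb_{\cN(k)},Z)$. By the inequalities of Jensen and Pinsker,
\[
\E\,\ell(y_k,T_k)-h_{kk}=\tfrac12\big(\E\bar y_{kk}^2-\E T_k^2\big)\le\tfrac12\E(T_k'-T_k)^2\le\tfrac14I(Y_k;Z\mid\Yb_{\cN(k)},\Yb_S)\le\eps .
\]
Representation \eqref{eqn:rep} holds as in case (a), now with $z_b=q^d\mathbf 1\{\Yb_S=b\}$.
\end{proof}

For the lower bounds, split the nodes into $N$ pairs. A pair \emph{driven by} a number $u$ has conditionally independent coordinates with mean $u/2$. They are unit-variance normal variables in the Gaussian class, and they are spins, with $u=\pm1$, in the Ising class. Let $\nu_\infty$ be $N(0,1)$ in the first case and uniform on $\{\pm1\}$ in the second.

Averaging over $u\sim\nu_\infty$ gives the law of a \emph{true edge}. It has precision matrix $\Ib_2-\boldsymbol 1\boldsymbol 1^{\rm T}/6$ in the Gaussian class and coupling $\artanh(1/4)$ in the Ising class. If instead $u$ is determined by the batch, the pair is not an edge of $G$, and we call it a \emph{spurious edge}. Pairs are independent given the batch. Such models lie in the stated classes, provided that $\E u^2\le8$ on spurious edges. If two models differ in the type of $m$ pairs, the errors of any estimate with respect to the two graphs sum to at least $2m$.

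The next lemma uses Gaussian quadrature to match moments, as in \cite{dks17}.

\begin{lemma}\label{lem:quad}
Let $L\ge2$, with $L=2$ in the Ising class. There is a law $\nu$ with exactly $L$ atoms and second moment $1$ such that a pair driven by $u\sim\nu$ is within $2^{-L}$ of a true edge in total variation.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof:}]
In the Ising class take $\nu=\nu_\infty$. In the Gaussian class take the $L$-point Gauss--Hermite rule. It is symmetric and matches the moments of $N(0,1)$ up to order $2L-1$. For even $c\ge2L$, the function $u^c$ has a nonnegative derivative of order $2L$, so the quadrature error formula gives $0\le\E_\nu u^c\le(c-1)!!$.

The two laws differ only in the direction $(1,1)/\sqrt2$, where the shift is $u/\sqrt2$. Relative to $N(0,1)$, the densities in this direction have Hermite expansions $\sum_c2^{-c/2}(\E u^c)\mathrm{He}_c/c!$. Their squared $L^2$ distance under $N(0,1)$ is thus at most
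\[
\sum_{c\ge2L,\ c\text{ even}}2^{-c}\,\frac{((c-1)!!)^2}{c!}\le\tfrac43\,4^{-L}.
\]
The total variation distance is at most half the square root of this quantity.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:stat}:}]
Let $P_\emptyset$ be the model in which all pairs are true edges.

(a) Let $m=\min\{N,\lfloor\ln K/\ln L\rfloor\}$. Make the first $m$ pairs spurious, with independent drivers of law $\nu$. This needs $L^m\le K$ batches. The law of the sample equals that under $P_\emptyset$ in the Ising class, and is within $nN2^{-L}\le1/6$ of it in the Gaussian class. The probabilities of at least $m$ errors under the two models therefore sum to at least $5/6$.

(b) Take $K$ equally likely batches and make all pairs spurious. Draw the table of $KN$ drivers independently from $\nu_\infty$. In the Gaussian class, Chebyshev's inequality shows that some pair violates $\E u^2\le8$ with probability at most $2N/(49K)\le1/49$. Two observations share a batch with probability at most $n^2/(2K)\le1/8$. Given that none do, the law of the sample, averaged over the table, is exactly that under $P_\emptyset$. So the probability of at least $N$ errors under $P_\emptyset$, plus the supremum of that probability over admissible tables, is at least $1-1/8-1/49>2/3$.
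\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:sq}:}]
Put $\Gamma=N^{1/8}$ and $m=\lfloor\min\{K^{1/t},\Gamma\}/L\rfloor$. We may assume $m\ge1$. Let $\nu$ be the law in Lemma~\ref{lem:quad}.

\textit{Step 1: the models.} We need a law $\nu^*$ for $m$ drivers under which any $t$ or fewer are independent with law $\nu$. It suffices to prescribe $\nu^*(u_a=x_a\text{ for all }a\in I)$ for $|I|\le t$, with each $x_a$ ranging over $L-1$ of the atoms. These are at most $(1+m(L-1))^t\le(mL)^t\le K$ linear equations, and the product law satisfies them. A basic feasible solution $\nu^*$ has at most $K$ atoms, as observed in \cite{koller}. For $S\subseteq[N]$ with $|S|=m$, let $P_S$ have spurious edges on $S$, with drivers of law $\nu^*$, and true edges elsewhere. Let $\nu_S$ be the law of $(u_1,\dots,u_N)$ that is $\nu^*$ on $S$ and independently $\nu$ on each other coordinate.

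\textit{Step 2: truncation.} Call $u_S$ \emph{typical} if $\prod_{a\in I}\nu(u_a)^{-1}\le\Gamma^{2t}$ for all $I\subseteq S$ with $|I|=t$. Under $\nu^*$ each such product has mean $L^t$. By Markov's inequality, $u_S$ is atypical with probability at most $(mL)^t\Gamma^{-2t}\le\Gamma^{-t}$. For typical $u_S$ and $I\subseteq S$ with $|I|>t$, taking the geometric mean over the subsets of $I$ of size $t$ gives
\begin{equation}\label{eqn:typical}
\prod_{a\in I}\nu(u_a)^{-1}\le\Gamma^{2|I|}.
\end{equation}
Let $\lambda_S$ be the density with respect to $\nu^N$ of $\nu_S$ restricted to the typical set, without renormalization. Put $f_S=\lambda_S-1$, and write $(\cdot,\cdot)$ for the inner product of $L^2(\nu^N)$.

\textit{Step 3: correlations.} We bound average pairwise correlations, following the approach of \cite{feldman}. Let $I=S\cap S'$ and $f_{S,I}=\E_{\nu^N}(f_S\mid u_I)$. Since $f_S$ depends only on $u_S$, we have $(f_S,f_{S'})=(f_{S,I},f_{S',I})$.

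If $|I|\le t$, then $u_I$ has the product law under $\nu_S$. Hence $-1\le f_{S,I}\le0$, with mean at least $-\Gamma^{-t}$, and so $|(f_S,f_{S'})|\le\Gamma^{-t}$. If $|I|=j>t$, then \eqref{eqn:typical} gives $0\le1+f_{S,I}\le\Gamma^{2j}$, and $1+f_{S,I}$ has mean at most $1$. Hence $(f_{S,I},f_{S,I})\le2\Gamma^{2j}$, and so $|(f_S,f_{S'})|\le2\Gamma^{2j}$.

For independent uniformly random $S$ and $S'$, we have $P(|I|=j)\le(m^2/N)^j/j!\le\Gamma^{-6j}/j!$. Therefore
\[
\E(f_S,f_{S'})^2\le\Gamma^{-2t}+4\sum_{j>t}\frac{\Gamma^{-2j}}{j!}\le4\Gamma^{-2t}.
\]
The left side is the squared Hilbert--Schmidt norm of the operator $\E(f_S\otimes f_S)$. It follows that $\E(f_S,\bar g)^2\le2\Gamma^{-t}$ for every function $\bar g$ with $|\bar g|\le1$.

\textit{Step 4: queries.} For a query $g$, let $\bar g(u)$ be the mean of $g$ when the $N$ pairs are driven by $u_1,\dots,u_N$. Replacing true edges by pairs driven by $\nu$ changes the mean of $g$ by at most $2N2^{-L}\le\Gamma^{-t}$ in the Gaussian class, and not at all in the Ising class. Do this in both $P_S$ and $P_\emptyset$, and then remove the atypical set. We obtain
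\[
|\E_{P_S}g-\E_{P_\emptyset}g|\le|(f_S,\bar g)|+3\Gamma^{-t}.
\]
The mean square of the left side over $S$ is at most $4\Gamma^{-t}+18\Gamma^{-2t}\le22\Gamma^{-t}$.

Run the algorithm with the exact answers for $P_\emptyset$. Its queries and output do not depend on $S$. By Markov's inequality, all answers are also valid for $P_S$, except with probability $22n_q\Gamma^{-t}/\delta^2\le1/3$. If the output has at least $m$ errors for $P_\emptyset$ with probability at least $1/3$, we are done. Otherwise, with probability greater than $1/3$, the answers are valid for $P_S$ and the output has more than $m$ errors for $P_S$. The same then holds for some fixed $S$, with an oracle that returns the answer for $P_\emptyset$ whenever that answer is valid.
\end{proof}

\end{appendices}

\end{document}
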